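# Ties and Slack in Lexicographic POMDPs with Generic Rewards: A Threshold at Discount One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Slack was added to Lexicographic POMDPs on the grounds that ties in the primary objective are rare. We ask whether they are rare when the dynamics are fixed and the primary reward is generic. For discount factor $\gamma$ and almost every reward, the number of optimal actions at a given belief is less than $1/(1-\gamma)$. Every positive integer below this bound occurs, in some POMDP, on an open set of rewards. Generic rewards therefore remove ties from all POMDPs exactly when $\gamma\le 1/2$.

The same threshold governs a one-step slack $\eta$ under reward noise. For $\gamma<1/2$, at the initial belief, the primary objective loses $O(\eta^2)$ in expectation and the secondary objective gains $O(\eta)$. For $\gamma>1/2$, the worst-case orders over models of bounded state and action size are $\eta$ and $\sqrt\eta$. Finally, for rational $\gamma$, one algorithm can find an optimal action for almost every reward in every rational POMDP if and only if $\gamma\le1/2$.

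## 1 Introduction

A lexicographic planner ranks its objectives and lets each one choose among the actions that its predecessors leave open. Wray and Zilberstein [2015] introduced Lexicographic POMDPs (LPOMDPs), extending a fully observable model [Wray *et al.*, 2015]. They argued that ties at a belief are very unlikely, so that lower priorities need *slack* to have any influence. Their Lexicographic Value Iteration (LVI) keeps every action within $\eta$ of the best, and they proved that this costs at most $\eta/(1-\gamma)$. We examine the premise of their argument: are ties, and near ties, in fact unlikely?

In finite problems they are. Random weights isolate a unique optimum with a sizable margin [Mulmuley *et al.*, 1987; Beier and Vöcking, 2006]. Perturbing rewards separates the best action from the rest in finite MDPs at every discount factor [Li *et al.*, 2020], and it makes deterministic games well conditioned [Loff and Skomra, 2026]. For infinite state spaces, a margin condition on near ties yields superlinear loss bounds [Farahmand, 2011]. Hu *et al.* [2021] derive the quadratic case from density and nondegeneracy assumptions, and suggest that it is the generic one. These results do not settle the question for a POMDP, where finitely many rewards must break ties at infinitely many beliefs. Likewise, the undecidability of exact POMDP planning [Madani *et al.*, 2003] concerns exactly specified rewards.

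A small calculation shows what can go wrong. At discount $1/2$, the action sequences $0,1,1,1,\dots$ and $1,0,0,0,\dots$ use each action with the same discounted frequency. If they also meet the same distribution of states, no reward can distinguish them. The difficulty is to make both of them optimal. A state that recorded which sequence is being followed would let a perturbation break the tie. We instead store that record in what the agent *knows* about a state that stays uniformly distributed.

Our contributions are the exact number of actions that can tie under generic rewards, tight orders for the cost and benefit of slack on both sides of $\gamma=1/2$, and a computability dichotomy. Table 1 summarizes them. We also prove the quadratic loss bound at every discount factor under a condition on return visits, and show that the constant in this condition is sharp. Only rewards are perturbed throughout.

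| | $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| Rewards with a tie | null set | null set | may contain an open set |
| Expected primary loss | $\Theta(\eta^2)$ | not determined | $\Theta(\eta)$ |
| Expected secondary gain | $\Theta(\eta)$ | not determined | $\Theta(\sqrt\eta)$ |
| Optimal action computable for almost every reward (rational data) | yes | yes | no |

Table 1: Results at the initial belief. The orders are worst cases over models. The lower bounds use fixed numbers of states and actions, and a noise level that depends only on $\gamma$.

Section 2 defines the quantities of interest. Section 3 constructs POMDPs with persistent ties. Section 4 proves the five main propositions. Section 5 applies the positive result to semi-autonomous driving, and Section 6 concludes.

## 2 Problem Definition

**Definition 1.** A **model** consists of:

- finite sets $S$ of $n$ states, $A$ of $m$ actions, and $\Omega$ of observations
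- transition probabilities $T(s,a,s')$ and observation probabilities $O(a,s',\omega)$
- an initial belief $b^0$ and a discount factor $\gamma\in(0,1)$

A two-objective LPOMDP adds a primary reward $R\in\mathbb R^{S\times A}$, a secondary reward $R_2$, and a slack. We write $H=1/(1-\gamma)$.

Policies may randomize and depend on the history. The *occupancy* of a policy $\pi$ started at belief $b$ is
$$\mu^\pi_b(s,a)=\sum_{t\ge0}\gamma^t\Pr(s^t=s,\ a^t=a).$$
It has total mass $H$, and the value of $\pi$ is $\mu_b^\pi\cdot R$. We omit the subscript when $b=b^0$. Let $V_R$ and $Q_R$ be the optimal value functions, and call $g_R(b,a)=V_R(b)-Q_R(b,a)$ the *gap*. Telescoping Bellman's equation gives
$$V_R(b)-\mu_b^\pi\cdot R=\mathbb E^\pi\sum_{t\ge0}\gamma^t g_R(b^t,a^t).\tag{1}$$
Thus a policy is optimal exactly when it almost surely uses only actions of zero gap.

LVI passes the sets $A_\eta(b)=\{a: g_R(b,a)\le\eta\}$ to the secondary objective. There is a *tie* at $b$ if $|A_0(b)|\ge2$. A policy is *$\eta$-admissible* if it almost surely chooses from $A_\eta(b^t)$ at all times. LVI maximizes $\mu^\pi\cdot R_2$ over these policies, and we denote the maximum by $V_2^\eta$.

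**Definition 2.** The **loss** and **gain** of the one-step slack $\eta$ are
$$L(\eta)=\sup_{\pi\ \eta\text{-admissible}}\big(V_R(b^0)-\mu^\pi\cdot R\big),\qquad G(\eta)=\sup_{\|R_2\|_\infty\le1}\big(V_2^\eta-V_2^0\big).$$

LVI incurs the loss $L(\eta)$ when $R_2=-R$. Equation 1 gives the bound $L(\eta)\le H\eta$ of Wray and Zilberstein.

The function $R\mapsto V_R(b)$ is finite and convex, so it is differentiable almost everywhere [Rockafellar, 1970, Theorem 25.5]. Every optimal occupancy is a subgradient. Hence, for each $b$ and almost every $R$, all optimal policies have the same occupancy $\mu_b(R)$. Generic uniqueness of this kind is classical [Mañé, 1996]. For almost every $R$, it follows that
$$G(\eta)=\sup_{\pi\ \eta\text{-admissible}}\|\mu^\pi-\mu(R)\|_1.\tag{2}$$
In particular, the secondary objective generically cannot improve its *value* without slack, as Wray and Zilberstein expected. This does not imply that the optimal *action* is unique.

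**Definition 3.** A random reward $R$ is **$\phi$-smooth** if it has a density and, for every vector $v$, the total variation distance between the laws of $R+v$ and $R$ is at most $\phi\|v\|_1$.

Adding independent uniform noise on $[-\sigma,\sigma]$ to each entry of a fixed reward gives $\phi=1/(2\sigma)$. Gaussian noise of standard deviation $\sigma$ gives $\phi=1/(\sigma\sqrt{2\pi})$.

**Definition 4.** A partition of $S$ into classes is **visible** if each belief reachable from $b^0$, including $b^0$, is supported on one class. A reward has **return bound** $\kappa\ge0$ if, at each reachable belief whose class $C$ has more than one state, every optimal policy started there satisfies $\sum_{t\ge1}\gamma^t\Pr(s^t\in C)\le\kappa$.

The partition with one class is always visible. It gives every reward the return bound $\gamma/(1-\gamma)$, which is below 1 exactly when $\gamma<1/2$.

## 3 Constructing Persistent Ties

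Fix an integer $D$ with $2\le D<H$. Let $A=\mathbb Z_D$ and $\lambda=1-1/D$. Since $\lambda<\gamma$, there is a $p\in(0,1)$ with $\gamma(1-p)=\lambda$. The agent will first probe for a hidden bit and later bet on it. Its actions never affect the state transitions.

### 3.1 The Probing Model

A *register* is a triple $(i,a,\ell)$ with $i,a\in\mathbb Z_D$, $a\ne i$, and $\ell\in\{1,2,3\}$. We say that it has *type* $i$, *asks for* action $a$, and has *age* $\ell$. Registers of age 3 are *keys*. Let $Y$ be the set of assignments of one bit to each register.

The construction takes a *source* as a parameter. A source is a finite hidden Markov chain that prints one symbol per state visited and almost surely halts, after $N\ge1$ symbols. Its last state carries a hidden *label*, which is either a key or $\bot$. Let $\theta_j$ be the conditional probability that the label is $j$, given the complete output.

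The model has four stages, and every observation announces the current stage.

- **Probing.** The states are pairs $(y^-,y)\in Y^2$, and $b^0$ is uniform on them. With probability $1-p$ the next state is $(y,y')$ for a fresh uniform $y'$. With probability $p$ it is the waiting state $(y,q)$, where $q$ is drawn as the initial state of the source.
- **Waiting.** The assignment $y$ stays fixed while the source runs. The agent observes the printed symbols.
- **Betting.** After the source halts, the state is a hidden bit $x$ for one step. If the label is $j$, then $x=y(j)$. If it is $\bot$, then $x$ is a fresh uniform bit.
- **Sink.** A single absorbing state follows.

On entering a probing state $(y^-,y)$ after action $a$, the agent observes an independent uniform coin $c\in\mathbb Z_D\setminus\{0\}$, together with the bits
$$y(a,a+c,1)\qquad\text{and}\qquad y^-(i,a,\ell)\oplus y\big(i,i+c,\min(\ell+1,3)\big)\tag{3}$$
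for all $i\neq a$ and all $\ell$. Here $\oplus$ is addition modulo 2. The coin is not part of the state. Passing knowledge along chains of one-time pads is a standard device in secret sharing [Beimel, 2011].

The base reward $\bar R$ is zero while probing and in the sink. While waiting, action 0 earns 0 and all others earn $-1$. In the betting stage, action 0 (*abstain*) earns 0, action 1 (*bet*) earns $1$ if $x=1$ and $-3$ if $x=0$, and all others earn $-1$.

At probing time $t$, write $y^t$ for the second component of the state and $c^t$ for the coin just observed. Define $K^0=\emptyset$ and
$$K^{t+1}=\{(a^t,a^t+c^{t+1},1)\}\cup\{(i,i+c^{t+1},\min(\ell+1,3)):(i,a^t,\ell)\in K^t\}.$$

**Lemma 1 (Knowledge).** Given the history at probing time $t$, the bits of $y^t$ in $K^t$ are determined, and the other bits are independent and uniform. For $t\ge1$, the set $K^t$ consists of one register of age 1 and at most one older register, which has a different type.

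*Proof.* Both claims follow by induction. Condition on the history at time $t$, on $a^t$, and on $c^{t+1}$. Group the bits in Equation 3 by the new register that they involve. Different groups involve disjoint sets of old and new bits, so they are conditionally independent. A new bit is determined if it is shown directly or added to a known old bit. Otherwise, each observation in its group is masked by its own uniform old bit, and the new bit remains uniform. This proves the first claim.

The registers in $K^t$ have distinct types $i$ and ask for $i+c^t$, so they ask for distinct actions. At most one of them survives action $a^t$. Its type differs from $a^t$, which is the type of the new register of age 1. □

### 3.2 Optimal Plans

Suppose $\|R-\bar R\|_\infty\le1/20$. After probing, actions affect neither states nor observations, so maximizing the immediate expected reward is optimal. This means playing 0 while waiting, then betting or abstaining, and then playing a best action in the sink.

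Put $\Delta_x=R(x,1)-R(x,0)$ and
$$\beta=\frac{\Delta_1-\Delta_0}{2}\in[1.9,2.1],\qquad \tau=-\frac{\Delta_1+\Delta_0}{\Delta_1-\Delta_0}\in[0.4,0.6].$$
When $\Pr(x=1)=(1+\theta)/2$, the advantage of betting over abstaining is $\beta(\theta-\tau)$.

By Lemma 1, the agent leaves the probing stage knowing at most one key. With no key, $x$ is uniform and the agent abstains. With key $j$, we have $\Pr(x=y(j))=(1+\theta_j)/2$, so it is optimal to bet exactly when $y(j)=1$ and $\theta_j>\tau$.

The assignment $y^t$ is drawn independently of $K^t$. Holding key $j$ at probing time $t$ therefore adds $\lambda^t f_j(R)$ to the value, where
$$f_j(R)=\frac{p\beta}{2}\,\mathbb E\big[\gamma^{N+1}(\theta_j-\tau)_+\big].\tag{4}$$
Let $f=\max_j f_j(\bar R)$, and note that $f\le1$. Call the source *balanced* if $f>0$ and $\min_j f_j(\bar R)\ge(1-\frac1{8D})f$.

*Plan $i$* plays $a^0=i$, plays $a^t=i+c^t$ at all later probing times, and then acts as just described. It holds a key of type $i$ at every probing time $t\ge3$.

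**Lemma 2 (Forced Plans).** Suppose the source is balanced and $\|R-\bar R\|_\infty\le f/(20H)$. Then every action of plan $i$ after time 0 has zero gap, and
$$Q_R(b^0,i)=Z(R)+\lambda^2\sum_{a\ne i}f_{(i,a,3)}(R),\tag{5}$$
where $Z(R)$ does not depend on $i$.

*Proof.* First take $R=\bar R$. Consider a history at probing time $t\ge1$ that has followed plan $i$. The payoff from leaving the stage at this step does not depend on $a^t$, so we compare only the later payoffs.

No policy holds a key before time 3. Let $\Sigma=\sum_{t'\ge\max(t+1,3)}\lambda^{t'-t}$, which is at most $D$. Continuing with plan $i$ earns at least
$$\Big(1-\frac1{8D}\Big)f\Sigma\ \ge\ f\Sigma-\frac f8.$$
Any other action discards the plan's register. If $t\ge2$, the only other known register has age 1, so no key is held at time $t+1$. If $t=1$, there is no other known register, so no key is held at time 3. Whatever follows, the deviation earns at most
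$$f\Sigma-\lambda^2f\ \le\ f\Sigma-\frac f4.$$
Its gap is therefore at least $f/8$.

Replacing $\bar R$ by $R$ changes each $Q$-value by at most $f/20$. Every deviation still has positive gap, so the plan's action has zero gap. By Equation 1, $Q_R(b^0,i)$ is the value of plan $i$.

It remains to evaluate the plan. At each probing time, the state is uniform on $Y^2$ and independent of the plan's action. The discounted number of uses of action $i$ while probing is 1. For every other action it is
$$\frac1{D-1}\sum_{t\ge1}\lambda^t=1.$$
All plans thus have the same occupancy on probing states. The rewards for waiting, for abstaining, and for the sink are also the same, since the state process is uncontrolled. Collect these terms in $Z(R)$.

At each probing time $t\ge3$, the key held is uniform among the $D-1$ keys of type $i$. Equation 5 follows from $\frac1{D-1}\sum_{t\ge3}\lambda^t=\lambda^2$. □

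The *fair source* chooses a uniform key as its label, prints it, and halts. All its $f_j(R)$ are equal and positive, so it is balanced.

### 3.3 Two Actions and an Arbitrary Source

Let $\gamma>1/2$ and $D=2$. There are two keys, which we name 0 and 1 by their types. Given any source $\mathcal X$, run $\mathcal X$ with probability $1/40$ and the fair source otherwise, using disjoint output alphabets. Call the resulting model $\mathcal M(\mathcal X)$.

At $\bar R$ we have $\beta=2$ and $\tau=1/2$, so Equation 4 gives
$$\tfrac{39}{160}\,p\gamma^2\le f_j(\bar R)\le\tfrac{41}{160}\,p\gamma^2.$$
Since $39/41>15/16$, the mixture is balanced. As $p\gamma=\gamma-1/2$, Lemma 2 applies throughout the cube
$$\mathcal C=\{R:\|R-\bar R\|_\infty\le\sigma\},\qquad \sigma=\frac{\gamma(\gamma-\frac12)(1-\gamma)}{100}.\tag{6}$$

With expectations taken over $\mathcal X$ alone, define
$$\Phi(\tau)=\mathbb E\Big[\gamma^N\big((\theta_1-\tau)_+-(\theta_0-\tau)_+\big)\Big],\qquad \Psi(\tau)=\mathbb E\Big[\gamma^N\big(\mathbf 1[\theta_1>\tau]-\mathbf 1[\theta_0>\tau]\big)\Big].$$
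Let $w=p\gamma/320$. The fair source contributes equally to both plans, so Equation 5 becomes
$$Q_R(b^0,1)-Q_R(b^0,0)=w\beta\,\Phi(\tau).\tag{7}$$
Counting bets instead of their advantages shows in the same way that the plans' discounted numbers of bets differ by $w\Psi(\tau)$.

If $w\beta|\Phi(\tau)|\le\eta$, then one plan is optimal and both are $\eta$-admissible. By Equation 2, almost every $R\in\mathcal C$ satisfies
$$w\beta|\Phi(\tau)|\le\eta\quad\Longrightarrow\quad L(\eta)\ge w\beta|\Phi(\tau)|\ \text{ and }\ G(\eta)\ge w|\Psi(\tau)|.\tag{8}$$

## 4 Theoretical Analysis

Propositions 1 and 2 determine how many actions can tie. Propositions 3 and 4 give upper and lower bounds on the effects of slack. Proposition 5 concerns computation.

**Proposition 1 (Tie Bound).** For every model and belief $b$, almost every $R$ satisfies $|A_0(b)|<H$. In particular, if $\gamma\le1/2$, then almost every $R$ has no tie at any belief reachable from $b^0$.

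*Proof.* Take an $R$ whose optimal occupancy $\mu$ at $b$ is unique, and let $D=|A_0(b)|$. Since $H>1$, we may assume $D\ge2$. Each $a\in A_0(b)$ begins some optimal policy, so $\mu(s,a)\ge b(s)$ for all $s$. Summing gives $D\le H$.

Suppose $D=H$. Then $\mu(\cdot,a)=b$ for $a\in A_0(b)$, and $\mu$ vanishes on all other actions. Let $\bar T$ be the average of the transition matrices of the actions in $A_0(b)$. Every occupancy satisfies the flow equation
$$\sum_a\mu(s',a)=b(s')+\gamma\sum_{s,a}\mu(s,a)T(s,a,s').$$
Here it reads $Db=b+\gamma D\,b\bar T$. Since $\gamma D=D-1$, we obtain $b\bar T=b$.

Consider the policy that ignores observations and chooses uniformly from the fixed set $A_0(b)$ at every step. Its state always has law $b$ and is independent of the current action. Its occupancy is therefore $\mu$, and it is optimal.

By Equation 1, every action in $A_0(b)$ has zero gap after every history that this policy can produce. Repeating one such action forever is then also optimal. The occupancy of that policy vanishes on the other $D-1$ actions, which contradicts uniqueness.

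The last claim follows because only countably many beliefs are reachable. □

The construction of Section 3 attains this bound at every discount factor.

**Proposition 2 (Persistent Ties).** For every $\gamma$ and every integer $D$ with $2\le D<H$, there are a model with $D$ actions and a nonempty open set of rewards on which all $D$ actions are optimal at $b^0$. The transitions can be taken independent of the actions.

*Proof.* Use the probing model with the fair source. Whenever $\|R-\bar R\|_\infty<f/(20H)$, the right side of Equation 5 does not depend on $i$. □

At $\gamma=0.9$, for example, nine actions can remain tied under every small change of the reward, but ten cannot.

We now turn to slack. The next proof compares the noise distribution with a translate of itself, an idea familiar from perturbed-leader algorithms [Kalai and Vempala, 2005] and smoothed analysis [Loff and Skomra, 2026]. Part (a) is a direct use of that idea. Part (b) treats all near ties in the infinite belief tree with finitely many translations.

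**Proposition 3 (Slack Upper Bounds).** Let $R$ be $\phi$-smooth and let $\eta>0$.

(a) In every model, $L(\eta)\le H\eta$ and $\mathbb E\,G(\eta)\le3nmH\sqrt{\phi\eta}$.

(b) Suppose that, for some fixed visible partition, $R$ almost surely has return bound $\kappa<1$. Then
$$\mathbb E\,L(\eta)\le\Lambda\eta^2,\qquad \mathbb E\,G(\eta)\le2\Lambda\eta,\qquad\text{where }\Lambda=\frac{4nmH^2\phi}{(1-\kappa)^2}.$$
When $\gamma<1/2$, these bounds hold in every model with $\Lambda=4nm\phi/(1-2\gamma)^2$.

*Proof.* For $U\subseteq S\times A$ and real $r$, let $v=r\mathbf 1_U$ and define
$$X(U,r)=V_{R+v}(b^0)-V_R(b^0)-\mu(R)\cdot v\ \ge0.$$
Since $V_R(b^0)\ge\mu(R+v)\cdot R$, we have $X(U,r)\le\mu(R+v)\cdot v-\mu(R)\cdot v$. The function $R\mapsto\mu(R)\cdot v$ takes values in an interval of length $H|r|$. Definition 3 therefore gives
$$\mathbb E\,X(U,r)\le H\phi|U|r^2.\tag{9}$$
Also, $V_{R+v}(b^0)\ge\mu^\pi\cdot(R+v)$ for every policy $\pi$, so
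$$r\,(\mu^\pi-\mu(R))\cdot\mathbf 1_U\le X(U,r)+\big(V_R(b^0)-\mu^\pi\cdot R\big).\tag{10}$$

(a) The loss bound follows from Equation 1. Apply Equation 10 to $U=\{(s,a)\}$ with both signs. For $r>0$ and every $\eta$-admissible $\pi$,
$$|\mu^\pi(s,a)-\mu(R)(s,a)|\le\frac{X(U,r)+X(U,-r)+H\eta}{r}.$$
The right side does not depend on $\pi$, and its expectation is at most $2H\phi r+H\eta/r$. Take $r=\sqrt{\eta/\phi}$, sum over $(s,a)$, and use Equation 2.

(b) Let $\pi^*$ choose the first action of zero gap at each belief. Let $\zeta$ be the first time under $\pi^*$ at which $|A_\eta(b^\zeta)|\ge2$, and put $u=\mathbb E^{\pi^*}[\gamma^\zeta]$, with $\gamma^\infty=0$. Every $\eta$-admissible policy agrees with $\pi^*$ before time $\zeta$. Equations 1 and 2 give
$$L(\eta)\le H\eta u,\qquad G(\eta)\le2Hu.\tag{11}$$

At time $\zeta$, record the current class $C$ and the first action $a\in A_\eta(b^\zeta)$ other than $\pi^*(b^\zeta)$. Write $u=\sum_{C,a}u_{C,a}$ according to this record. Fix a pair $(C,a)$. Let $\pi$ follow $\pi^*$, except that it plays $a$ at time $\zeta$ when the record is $(C,a)$. Its loss is at most $\eta u_{C,a}$.

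On that event, count the visits to $U=C\times\{a\}$, discounted from time $\zeta$. Under $\pi$ the count is at least 1. Under $\pi^*$ its expectation is at most $\kappa$:

- If $|C|>1$, this follows from the return bound, since $\pi^*$ does not play $a$ at time $\zeta$.
- If $|C|=1$, the belief is the same at every visit to $C$, so $\pi^*$ never plays $a$ there.

Hence $(\mu^\pi-\mu(R))\cdot\mathbf 1_U\ge(1-\kappa)u_{C,a}$. With $r=2\eta/(1-\kappa)$, Equation 10 yields $\eta u_{C,a}\le X(U,r)$. Now apply Equation 9 and sum over $(C,a)$:
$$\mathbb E\,u\le\frac{4nmH\phi\eta}{(1-\kappa)^2}.$$
Equation 11 gives both bounds. For $\gamma<1/2$, substitute $\kappa=\gamma/(1-\gamma)$. □

The orders in part (b) are attained with one state and two actions whose rewards are independent and uniform on $[0,1]$. If $g$ is the absolute difference of the rewards, then almost surely $L=Hg\,\mathbf 1[g\le\eta]$ and $G=2H\,\mathbf 1[g\le\eta]$. Above the threshold, the orders in part (a) are attained instead.

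**Proposition 4 (Slack Lower Bounds).** Fix $\gamma>1/2$. The following hold for two-action models with $R$ uniform on the cube of Equation 6.

(a) There is a constant $c_\gamma>0$ such that, for every sufficiently small $\eta$, some model satisfies
$$\mathbb E\,L(\eta)\ge c_\gamma\,\eta,\qquad \mathbb E\,G(\eta)\ge c_\gamma\sqrt\eta.$$
Only the observation set and observation probabilities depend on $\eta$. In these models, every reward has return bound 1 for a visible partition.

(b) For every $\varepsilon>0$, there are a single model and a constant $c_{\gamma,\varepsilon}>0$ such that, for all $\eta\in(0,1)$,
$$\mathbb E\,L(\eta)\ge c_{\gamma,\varepsilon}\,\eta^{1+\varepsilon},\qquad \mathbb E\,G(\eta)\ge c_{\gamma,\varepsilon}\,\eta^{1/2+\varepsilon}.$$

*Proof.* We use $\mathcal M(\mathcal X)$ for sources of the following form. The source selects an interval $I\subseteq[0,1]$ from a family with disjoint interiors. Independently of $I$ and $N$, it selects a uniform $i\in\{0,1\}$. Let $\theta$ be the midpoint of $I$ if $i=0$, and an independently and uniformly chosen endpoint if $i=1$. The output reveals $i$ and $\theta$. Given the output, the label is $i$ with probability $\theta$ and is $\bot$ otherwise. Thus $\theta_i=\theta$ and $\theta_{1-i}=0$.

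Write $\nu(I)=\mathbb E[\gamma^N\mathbf 1[I\text{ is selected}]]$. An interval that does not contain $\tau$ contributes nothing to $\Phi(\tau)$ or $\Psi(\tau)$. For $\tau$ in the interior of $I$, direct evaluation gives
$$\Phi(\tau)=\tfrac14\nu(I)\operatorname{dist}(\tau,\partial I),\qquad|\Psi(\tau)|=\tfrac14\nu(I).$$

The pair $(\Delta_0,\Delta_1)$ has a continuous density that is positive at $(-3,1)$. Near that point, $\tau$ is a smooth function of the pair with nonzero gradient, and its value there is $1/2$. So the density of $\tau$ is bounded below by a positive constant on an open interval $I_0$ containing $1/2$. The interval and the constant depend only on $\gamma$.

If $\nu(I)|I|\le\eta$, the hypothesis of Equation 8 holds for all $\tau\in I$. Integrating over $\tau$ gives
$$\mathbb E\,L(\eta)\gtrsim\sum_I\nu(I)|I|^2,\qquad\mathbb E\,G(\eta)\gtrsim\sum_I\nu(I)|I|.\tag{12}$$
The sums range over $I\subseteq I_0$ with $\nu(I)|I|\le\eta$, and $\gtrsim$ hides positive constants independent of $\eta$.

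(a) Divide $[0,1]$ into $M=\lceil\eta^{-1/2}\rceil$ equal intervals and select one uniformly. The labels $0,1,\bot$ then have probabilities $\frac14,\frac14,\frac12$ for every $M$. The source can draw its label first and print $(i,\theta)$ from the corresponding conditional distribution. It therefore needs only three states and has $N=1$.

We have $\nu(I)=\gamma/M$ and $\nu(I)|I|\le\eta$. For small $\eta$, a constant fraction of the intervals lie in $I_0$. Equation 12 gives $\mathbb E\,L\gtrsim M^{-2}$ and $\mathbb E\,G\gtrsim M^{-1}$, as required.

For the return bound, take the four stages as classes. The discounted number of returns to probing is $\sum_{t\ge1}2^{-t}=1$. Waiting and betting last one step each, and the sink is a single state.

(b) We use a digit automaton in the style of Rabin [1963]. Fix a base $B\ge3$. The source chooses $i$ and an initial $\theta$ as above for the interval $[0,1]$, and prints both. It sets a hidden bit $z$ to 1 with probability $\theta$.

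The source then prints digits. On digit $d$, it replaces $z$ by a bit that equals 1 with probability $(d+z)/B$. The first digit is 0. After each digit the source halts with probability $1/2$, and otherwise continues with a uniform digit from $\{1,\dots,B-1\}$. The label is $i$ if the final $z$ is 1, and $\bot$ otherwise.

The digits and the halting time are independent of $z$, so each digit updates the posterior by $\theta\mapsto(d+\theta)/B$. The digits $0,d_1,\dots,d_k$ thus select the interval of numbers whose base-$B$ digits begin $d_k,\dots,d_1,0$. These intervals have disjoint interiors, and
$$|I|=B^{-k-1},\qquad \nu(I)=\frac{\gamma^{k+2}}{2^{k+1}(B-1)^k},\qquad \nu(I)|I|=\frac{\gamma^2}{2B}\,\rho^k,$$
where $\rho=\gamma/(2B(B-1))$.

For large $B$, the interval $I_0$ contains some $[d/B,(d+1)/B]$ with $d\ge1$. It then contains at least $(B-1)^{k-1}$ intervals of each level $k\ge1$. Take the least $k$ with $\rho^k\le\eta$, so that $k\ge1$ and $\rho^k>\rho\eta$. Equation 12 gives
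$$\mathbb E\,L(\eta)\gtrsim\rho^k\Big(1-\frac1B\Big)^k,\qquad\mathbb E\,G(\eta)\gtrsim\Big(\frac{\gamma}{2B}\Big)^k.$$
For large enough $B$ we have $1-1/B\ge\rho^{\varepsilon}$ and $\gamma/(2B)\ge\rho^{1/2+\varepsilon}$, which proves the claim. □

These gains do not require $R_2$ to depend on the noise. They are obtained by rewarding bets or by penalizing them, so one of these two fixed choices achieves at least half of the stated lower bound.

Finally, ties determine whether an optimal action can be found at all. An algorithm receives a model with rational probabilities and may read as many binary digits of $R$ as it wishes. We use the following theorem of Condon and Lipton [1989], in the form given by Rote [2024, Theorem 7]:

> From a two-counter machine, one can compute a probabilistic finite automaton with rational probabilities such that some word is accepted with probability above $0.99$ if the machine halts, and every word is accepted with probability at most $0.01$ otherwise.

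**Proposition 5 (Computability).** Fix a rational $\gamma\in(0,1)$.

(a) If $\gamma\le1/2$, one algorithm returns an optimal action at $b^0$ for every rational model and almost every $R$.

(b) If $\gamma>1/2$, let $R$ be uniform on a cube with the radius $\sigma$ of Equation 6 and a given rational center in $[-3,1]^{S\times A}$. No algorithm, even a randomized one, returns an optimal action at $b^0$ with probability at least $3/4$ for every two-action rational model and every such center.

*Proof.* (a) Finite-horizon value iteration, with increasing horizon and precision, computes intervals that shrink to each $Q_R(b^0,a)$. Stop when one interval lies strictly above all the others. By Proposition 1, this happens for almost every $R$.

(b) Given a Turing machine $\mathsf M$, build for each $i\in\{0,1\}$ a two-counter machine that halts exactly when $\mathsf M$ halts with output $i$. Let $P_i$ be the corresponding probabilistic automaton.

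The source $\mathcal X$ prints a uniform $i\in\{0,1\}$. It then prints uniform letters, halting with probability $1/2$ before each one, and runs $P_i$ on them in its hidden state. The label is $i$ if $P_i$ accepts, and $\bot$ otherwise. Every word has positive probability. Given the output, $\theta_i$ is the word's acceptance probability and $\theta_{1-i}=0$.

Since $\tau\in[0.4,0.6]$, the quantity $\mathbb E[\gamma^N(\theta_i-\tau)_+]$ is positive exactly when $\mathsf M$ outputs $i$. In that case, Equation 7 makes $i$ the only optimal action in $\mathcal M(\mathcal X)$ for every $R\in\mathcal C$.

Suppose the algorithm existed. The probability that it outputs $i$ can be approximated from below by enumerating its finite halting computations. Its two output probabilities sum to at least $3/4$, so one of them is eventually certified to exceed $1/3$. Return that action. A nonoptimal action is output with probability at most $1/4$, so it is never returned.

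This procedure halts for every $\mathsf M$ and returns $i$ whenever $\mathsf M$ outputs $i$. That is impossible, because the machines that output 0 and those that output 1 are recursively inseparable. □

## 5 Application

Practical discount factors usually exceed $1/2$, so applications depend on the return bound in Proposition 3(b). We give two analytical examples and report no experiments.

In the semi-autonomous driving domain of Wray and Zilberstein [2015], the road segment and autonomy setting are observed, while the driver's fatigue is hidden. The observed variables define a visible partition. Suppose the goal is a single absorbing state and that, for almost every reward under the noise distribution, optimal routes never re-enter a road segment. This holds, for instance, when the permitted road graph is acyclic. Then $\kappa=0$ at every discount factor.

More generally, one can add a visible clock modulo $h$ to any model and perturb the reward independently at each clock value. The clock values form classes with $\kappa=\gamma^h/(1-\gamma^h)$. This is below 1 as soon as $\gamma^h<1/2$.

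In either setting, Markov's inequality gives a rule for choosing the slack. A total slack $\delta$ is respected at $b^0$, with probability at least $1-\varepsilon$ over the reward, by
$$\eta=\max\Big\{(1-\gamma)\delta,\ \sqrt{\varepsilon\delta/\Lambda}\Big\}.$$
For small $\delta$, the second term is much larger than the original choice $(1-\gamma)\delta$. In exchange, the guarantee is probabilistic and concerns only the initial belief. It holds for any number of lower-priority objectives, since they all choose from $A_\eta$. Proposition 4(a) shows that the underlying quadratic bound can fail as soon as $\kappa=1$.

## 6 Conclusion

Under generic rewards, the number of tied actions in a POMDP is less than the effective horizon $1/(1-\gamma)$, and no smaller bound holds in general. Above discount one half, different plans can have identical state-action occupancies while each is enforced by the information it provides. No perturbation of the reward separates such plans. This mechanism changes the worst-case expected cost of slack from quadratic to linear, changes its benefit from linear to a square root, and keeps optimal action selection uncomputable under reward noise.

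Two questions remain open. At $\gamma=1/2$, we settle ties and computability but not the orders of the loss and gain. Also, our constructions match a transition probability to the discount factor and use exactly uniform hidden bits. We do not know whether ties can persist when the transitions, observations, and rewards are all perturbed together.
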